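\documentclass[preprint,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calB}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{Sharp Worst-Case Cost Bounds for Synchronous Prediction-Budget Distributed Model Predictive Control on Product Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
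This paper determines how much performance synchronous distributed model predictive control (DMPC) can lose when all agents revise their predictions at once. We analyze the prediction-budget protocol of Zhang, Liu, Xu, and Yang under nominal execution, a feasible warm start, and local terminal conditions, adding no constraint or message. For continuous coupling costs on compact position--attitude sets, a min--max formula bounds the worst average tracking cost over all nonlinear plants and all solvers that do no worse than the shifted plan. The formula is exact for all but countably many values of the own-shift weight. For costs satisfying a quadratic Lipschitz bound, the first-order residual of the earlier practical decrease theorem becomes second order, and no network terminal inequality is needed. Above a finite threshold weight the residual vanishes, and convergence is exponential if the initial error and the outputs bound the cost of a plan. Below the threshold, some smooth plant with on--off inputs fails to converge even under exact local minimization. Explicit conditions are derived for symmetric networks, geodesic costs on $\SO$, and directed rings.
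\end{abstract}

\end{frontmatter}

\section{Introduction}

In parallel, non-iterative DMPC, each agent optimizes once per sample against plans that its neighbors are revising at the same time \cite{DunbarMurray,Keviczky}. Every agent can therefore lower its own objective while the joint plan becomes worse. In centralized MPC, doing no worse than the shifted plan is enough for convergence \cite{Scokaert}. In a network, the same argument leaves a residual.

Zhang--Liu--Xu--Yang limit each revision by an announced budget and prove hard pairwise safety and recursive feasibility on product manifolds \cite{Zhang}. Their closed-loop theorem \cite[Theorem~3]{Zhang} states
\begin{equation}
V(t+1)-V(t)\leq-\alpha(\|e(t)\|)+\sum_j C_j\chi_j(t),
\label{eq:old}
\end{equation}
where $\chi_j$ is the full-state displacement of the plan of agent $j$. This displacement is not bounded by the budget. The theorem needs a network terminal inequality, or a further residual in its place. With quadratic comparison functions, it gives an ultimate error of order $\sqrt{\chi}$. It leaves open whether the residual is real and how large it can be.

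Earlier designs obtain convergence from sufficient conditions. Wang--Ding and Liu--\"Ozg\"uner impose compatibility bounds that depend on the current error \cite{WangDing,LiuOzguner}. Dunbar--Caveney and Zheng et al.\ penalize deviation from the previous plan in platoons \cite{DunbarCaveney,Zheng}. Recent schemes use finite-step Lyapunov conditions or inner iterations \cite{Noroozi,Pierer}. We know of no earlier exact worst-case cost, or matching necessary and sufficient weight condition, for parallel nonlinear DMPC.

Here we follow the successive predictions made for one fixed future instant, which we call a revision path. The acceptance tests constrain the time averages of certain functionals of these paths. Conversely, every finite mixture of paths that meets those constraints strictly is produced by some plant. The worst case over plants thus becomes a convex duality problem. The argument needs no linear structure in the coupling cost, so it applies directly to geodesic costs on $\SO$.

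The paper makes three contributions, all for synchronous nominal operation.
\begin{enumerate}[label=(\roman*)]
\item For continuous coupling costs, we give a formula for the worst-case average cost. It is always an upper bound and is exact outside a countable set of own-shift weights (Theorem~\ref{thm:cost}).
\item Under a quadratic Lipschitz bound, we replace the residual in \eqref{eq:old} by one that is quadratic in the budgeted displacement. A finite threshold weight separates convergence for every plant from non-convergence for some plant (Theorem~\ref{thm:threshold}). An output bound on the plan cost gives exponential rates.
\item We derive explicit conditions for formation costs. For symmetric circulant position weights, a common budget $\rho$, horizon $H\geq3$, and sufficiently large output sets and terminal weights, the worst-case cost is exactly $N(H-1)\rho^2$ times the shortfall in own-shift weight. Attitudes introduce a curvature factor. On a directed ring, the required weight grows at least linearly in $H$.
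\end{enumerate}

Sharpness refers throughout to the class of plants compatible with given design data. A particular plant may perform much better.

\section{Setting and Coupling Costs}

\subsection{Notation and product coordinates}

Agents $i=1,\ldots,N$ communicate over a connected undirected graph of maximum degree $\Delta$. The neighbors of $i$ form $\calN_i$, and $\calN_i^+=\calN_i\cup\{i\}$. A cost or constraint may use an edge in one direction only. We write $\|y\|_Q^2=y^\top Qy$, $[r]_+=\max\{r,0\}$, and $d_R$ for the rotation-angle distance on $\SO$.

Agent $i$ has state $x_i\in\R^{n_i}\times\SO^{m_i}$ and local error coordinates $e_i(x_i)$ about a desired equilibrium. Its coupling output is the block
\[
y_i=\bigl(p_i-p_{i,d},\ \Log(R_{i,d}^\top R_i)^\vee\bigr)
\]
of $e_i$, and either part may be absent. Outputs lie in a compact convex set $\calY_i$ that has $0$ in its interior and whose attitude parts have norm below $\pi$. Put $\calY=\prod_i\calY_i$. For $\ell_R>0$, define
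\begin{align*}
d_i^c(y_i,y_i')&=\max\{\|p_i-p_i'\|,\ \ell_Rd_R(R_i,R_i')\},\\
\sigma_i(y_i,y_i')&=\|p_i-p_i'\|^2+d_R(R_i,R_i')^2 .
\end{align*}
On $\calY_i$, the function $\sigma_i$ lies between two positive multiples of $\|y_i-y_i'\|^2$.

\subsection{Dynamics, constraints, and costs}

The dynamics are $x_i^+=f_i(x_i,u_i)$, with $x_i\in\calX_i$ and $u_i\in\calU_i$. An edge may carry finitely many constraints $g_{ij}(x_i,x_j)\leq0$, whose index we suppress. Each is $L_{ij}$-Lipschitz in its second argument with respect to $d_j^c$, where $L_{ij}>0$. No convexity of these constraints is assumed.

The stage cost is $\ell_i^0(x_i,u_i)+c_i^w(y_i,\bar y)$, where $\bar y$ collects the committed outputs and
\begin{equation}
c_i^w(y_i,\bar y)=c_i(y_i,\bar y_{\calN_i^+})+w\,\sigma_i(y_i,\bar y_i),\qquad w\geq0 .
\label{eq:cw}
\end{equation}
We call $w$ the own-shift weight. The function $c_i$ may contain further own-shift terms. An input-slew penalty is counted in $\ell_i^0$ after the previous input is appended to the state.

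\section{Prediction-Budget DMPC}

\subsection{Committed plans and the local problem}

We recall the protocol of \cite{Zhang}, with horizon $H\geq2$. At time $t$, agent $i$ holds a committed plan $\bar x_i(k|t)$, $0\leq k\leq H$, with its inputs. For $t\geq1$, this is the previously accepted plan, shifted by one stage and extended by a terminal controller $\kappa_i$. The reserves are
\[
r_{ij,k}(t)=-g_{ij}(\bar x_i(k|t),\bar x_j(k|t))-\epsilon_{ij},\qquad 1\leq k\leq H,
\]
with offsets $\epsilon_{ij}\geq0$. The budget $\rho_j(t)$ is the smaller of an arbitrary request in $[0,\bar\rho_j]$ and the cap $\min_{i,k}r_{ij,k}(t)/(\beta L_{ij})$. Here $\bar\rho_j>0$, and $\beta\geq1$ counts the tightening layers. The original protocol has $\beta=2$.

Agent $i$ seeks to minimize
\[
J_i=\sum_{k=0}^{H-1}\bigl[\ell_i^0(x_i(k),u_i(k))+c_i^w(y_i(k),\bar y(k|t))\bigr]+V_{f,i}(x_i(H))
\]
subject to $x_i(0)=x_i(t)$, the dynamics, the local constraints, $x_i(H)\in\calX_{f,i}$, and, for $1\leq k\leq H$,
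\begin{equation}
\begin{aligned}
d_i^c(y_i(k),\bar y_i(k|t))&\leq\rho_i(t),\\
g_{ij}(x_i(k),\bar x_j(k|t))&\leq-\beta L_{ij}\rho_j(t)-\epsilon_{ij}.
\end{aligned}
\label{eq:hard}
\end{equation}
It accepts any feasible plan $\widehat x_i(\cdot|t)$ whose objective does not exceed that of its committed plan, and applies the first input. The measured update is
\[
\mu_i(t)=\max_k d_i^c(\widehat y_i(k|t),\bar y_i(k|t))\leq\rho_i(t).
\]
We write $\ell_i^0(t)=\ell_i^0(x_i(t),u_i(t))$. The own cost of a plan is $J_i$ without the terms $c_i^w$. It is denoted $O_i(t)$ for the committed plan and $\widehat O_i(t)$ for the accepted plan.

\subsection{Revision paths}

For each instant $s\geq0$, define
\[
z^s_m=\bar y(k|s-k),\qquad k=\min\{m-1,s\},\qquad 1\leq m\leq H.
\]
The prediction for instant $s$ starts at $z_H^s$ and is revised until it reaches the executed output $z_1^s=y(s)$. In particular,
\begin{equation}
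\bar y(k|t)=z^{t+k}_{k+1}\quad(0\leq k<H),\qquad
\widehat y(k|t)=z^{t+k}_{k}\quad(1\leq k\leq H).
\label{eq:index}
\end{equation}
For $t\leq s<t+H$, the truncated path $z^{s|t}_m=z^s_{\max\{m,s-t+1\}}$ omits the revisions made from time $t$ onward. All these paths lie in the compact set
\[
\calP=\{z\in\calY^H:\ d_i^c(z_{i,m},z_{i,m+1})\leq\bar\rho_i\ \text{for all }i\text{ and }m<H\}.
\]

Fix $Q_i\succ0$ and $T_i\succeq0$, and put $q_i=\|\cdot\|_{Q_i}^2$ and $\tau_i=\|\cdot\|_{T_i}^2$. When the joint output is revised from $y$ to $y'$, agent $i$ predicts the change
$\gamma_i^w(y',y)=c_i^w(y_i',y)-c_i^w(y_i,y)$ in its coupling cost. Its path functional is
\begin{equation}
\Gamma_i^w(z)=q_i(z_{i,1})+\sum_{m=1}^{H-1}\gamma_i^w(z_m,z_{m+1})+\tau_i(z_{i,H}).
\label{eq:Gamma}
\end{equation}
With $S_i(z)=\sum_{m<H}\sigma_i(z_{i,m},z_{i,m+1})$, we have
\begin{equation}
\Gamma_i^{w'}=\Gamma_i^w+(w'-w)S_i .
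\label{eq:shiftw}
\end{equation}
We also use $|z_i|^2=\sum_m\|z_{i,m}\|^2$, $|z|^2=\sum_i|z_i|^2$, and $|z|_{(i)}^2=\sum_{j\in\calN_i^+}|z_j|^2$.

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}\label{as:basic}
Execution and synchronous exchange are exact. States in $\calX_i$ have outputs in $\calY_i$, each $c_i$ is continuous, and
$\ell_i^0(x_i,u_i)\geq\max\{q_i(y_i),\alpha_0\|e_i\|^2\}$ for some $\alpha_0>0$. The initial committed plans start at $x_i(0)$, satisfy the dynamics and the local and terminal constraints, and have nonnegative reserves.
\end{assumption}

\begin{assumption}\label{as:terminal}
We have $\calX_{f,i}\subset\calX_i$ and $V_{f,i}\geq0$. Put $F_i(x)=f_i(x,\kappa_i(x))$. For $x_i\in\calX_{f,i}$, it holds that $\kappa_i(x_i)\in\calU_i$, $F_i(x_i)\in\calX_{f,i}$, and
\begin{equation}
V_{f,i}(F_i(x_i))-V_{f,i}(x_i)+\ell_i^0(x_i,\kappa_i(x_i))+\tau_i(y_i)\leq0 .
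\label{eq:terminal}
\end{equation}
On the product of the terminal sets, $g_{ij}(F_i(x_i),F_j(x_j))\leq-\epsilon_{ij}$.
\end{assumption}

The choice $T_i=0$ is allowed and gives the local terminal condition \cite[Assumption~3]{Zhang}. A nonzero $T_i$ records any surplus decrease. The network inequality \cite[Assumption~4]{Zhang} is not used. The next two assumptions are not needed for Theorem~\ref{thm:cost}.

\begin{assumption}\label{as:lip}
There is $L_c$ such that
$|c_i(v)-c_i(v')|\leq L_c(\|v\|+\|v'\|)\|v-v'\|$ for all arguments $v,v'$ of $c_i$.
\end{assumption}

This quadratic Lipschitz bound holds if $c_i$ is Lipschitz and, near the origin, has a Lipschitz gradient that vanishes at the origin. It covers the quadratic costs of \cite{Zhang}. It also covers squared geodesic distances, including $\sigma_i$, even across the cut locus.

\begin{assumption}\label{as:output}
There is $L_O$ such that every accepted plan satisfies
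\[
\widehat O_i(t)\leq L_O\Bigl(\|e_i(t)\|^2+\sum_{k=1}^H\|\widehat y_i(k|t)\|^2\Bigr).
\]
\end{assumption}

This condition is used only for decay rates. Section~\ref{sec:space} verifies it for the spacecraft model.

The following feasibility statement is due to \cite[Theorems~1 and~2]{Zhang} for $\beta=2$. The same argument works with one layer, as in consistency-constraint schemes \cite{Wiltz}.

\begin{proposition}\label{prop:feasible}
Under Assumptions~\ref{as:basic} and~\ref{as:terminal}, every committed plan is feasible for its local problem, and the pairwise constraints hold at all $t\geq1$.
\end{proposition}

\begin{proof}
If the reserves at time $t$ are nonnegative, the cap makes the committed plans satisfy \eqref{eq:hard}. For accepted plans, \eqref{eq:hard} and the Lipschitz bound give
$g_{ij}(\widehat x_i,\widehat x_j)\leq-(\beta-1)L_{ij}\rho_j-\epsilon_{ij}\leq-\epsilon_{ij}$ at stages $1,\ldots,H$. The shifted plans inherit this inequality and the local constraints. Assumption~\ref{as:terminal} supplies both at the appended stage. Induction completes the proof.
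\end{proof}

\subsection{An agentwise dissipation inequality}

The storage function below adds to the own cost the revisions already made for instants that have not yet been executed.

\begin{lemma}\label{lem:storage}
Let Assumptions~\ref{as:basic} and~\ref{as:terminal} hold, and let the protocol use weight $w$. For $w'\geq w$, define
\begin{equation}
V_i(t)=O_i(t)+\sum_{k=0}^{H-1}\bigl[\Gamma_i^{w'}(z^{t+k|t})-q_i(\bar y_i(k|t))\bigr]
\label{eq:storage}
\end{equation}
and $s_i(t)=\sum_{k=1}^{H-1}\sigma_i(\widehat y_i(k|t),\bar y_i(k|t))$. Then $V_i$ is bounded below,
$V_i(0)=O_i(0)+\sum_{k<H}\tau_i(\bar y_i(k|0))$, and
\begin{equation}
V_i(t+1)-V_i(t)\leq-\bigl[\ell_i^0(t)-q_i(y_i(t))+\Gamma_i^{w'}(z^t)\bigr]+(w'-w)s_i(t).
\label{eq:dissipation}
\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows from $O_i(t)\geq\sum_{k<H}q_i(\bar y_i(k|t))$ and compactness of $\calP$. Let $b(k|t)$ be the bracket in \eqref{eq:storage}, and put $\gamma_k=\gamma_i^{w'}(\widehat y(k|t),\bar y(k|t))$. Since $\gamma_i^{w'}(y,y)=0$,
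\[
b(k|t)=\tau_i(z^{t+k}_{i,H})+\sum_{m=k+1}^{H-1}\gamma_i^{w'}(z_m^{t+k},z_{m+1}^{t+k}).
\]
The paths $z^{k|0}$ are constant, which gives $V_i(0)$. By \eqref{eq:index}, $b(k-1|t+1)=b(k|t)+\gamma_k$ for $1\leq k<H$, and $b(H-1|t+1)=\tau_i(\widehat y_i(H|t))$. Hence
\[
V_i(t+1)-V_i(t)=O_i(t+1)-O_i(t)+\sum_{k=1}^{H-1}\gamma_k+\tau_i(\widehat y_i(H|t))-b(0|t).
\]
The accepted and committed plans share their stage-$0$ output. The acceptance test and \eqref{eq:terminal} therefore give, respectively,
\begin{align}
\widehat O_i(t)+\textstyle\sum_{k=1}^{H-1}\gamma_k&\leq O_i(t)+(w'-w)s_i(t),\nonumber\\
O_i(t+1)&\leq\widehat O_i(t)-\ell_i^0(t)-\tau_i(\widehat y_i(H|t)).
\label{eq:shiftcost}
\end{align}
Substitute these and $b(0|t)=\Gamma_i^{w'}(z^t)-q_i(y_i(t))$.
\end{proof}

\subsection{Worst-case average cost}

Fix the design data $(H,\calY_i,\bar\rho_i,c_i,Q_i,T_i)$, and define
\[
\calJ(w)=\sup\ \limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\sum_i\ell_i^0(t).
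\]
The supremum is over all closed loops that satisfy Assumptions~\ref{as:basic} and~\ref{as:terminal}. It thus ranges over state dimensions, dynamics, own costs, constraints, terminal ingredients, warm starts, budget requests, and solver outputs. Define also
\begin{equation}
\calB(w)=\inf_{\nu\in[1,\infty)^N}\ \max_{z\in\calP}\ \sum_i\bigl[q_i(z_{i,1})-\nu_i\Gamma_i^w(z)\bigr].
\label{eq:B}
\end{equation}
This number depends only on the design data and $w$. It is finite and nonnegative, and it is nonincreasing in $w$ by \eqref{eq:shiftw}.

A \emph{mixture} is a finitely supported probability distribution on $\calP$. It is \emph{profitable} at $w$ if every agent has either $z_i=0$ almost surely or $\E\Gamma_i^w<0$. Agents of the second kind are \emph{active}. The \emph{value} of the mixture is $\sum_i\E[q_i(z_{i,1})-\Gamma_i^w(z)]$.

\begin{lemma}\label{lem:realize}
Given a mixture that is profitable at $w$, there are periodic closed loops that satisfy Assumptions~\ref{as:basic}, \ref{as:terminal}, and~\ref{as:output} and have average cost arbitrarily close to its value. They have smooth dynamics, positive-definite quadratic own costs, at most two input values per agent, no pairwise constraints, and constant budgets $\bar\rho_i$. Every accepted plan is the unique global minimizer of its local problem. Every active agent has $\|e_i(t)\|\geq1$ for all $t$.
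\end{lemma}

\begin{proof}
A small perturbation makes the probabilities rational and preserves the strict inequalities. List the paths, with multiplicities, as an $n$-periodic sequence $(z^s)_{s\in\mathbb Z}$. An inactive agent receives state $y_i$, dynamics $y_i^+=0$, the single input $0$, costs $\ell_i^0=q_i$ and $V_{f,i}=q_i+\tau_i$, and the zero warm start.

Fix an active agent and drop its index. The functions $q$ and $\tau$ act on its component of a path. Let $G<0$ be the period average of $\Gamma^w(z^s)$, and choose $0<\varepsilon<-G/3$. Define
\[
h_t=(q+\tau)(z_H^{t+H})+\sum_{k=1}^{H-1}\bigl[q(z_k^{t+k})-q(z_{k+1}^{t+k})+\gamma^w(z_k^{t+k},z_{k+1}^{t+k})\bigr].
\]
After averaging over a period, the $q$ terms telescope, so $h_t$ has average $G$. Hence there is an $n$-periodic sequence $v_t$ with
\begin{equation}
v_t-v_{t-1}=G-h_t .
\label{eq:reservoir}
\end{equation}
By adding a constant, we arrange that $v_t>\varepsilon+\max(q+\tau)$, the maximum being over the output set.

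\emph{States.} The state is $x=(y,\xi)$ with $\xi\in\R^{(H+1)n}$, and the target is $0$. For $s$ modulo $n$, mark states $A_s$ and $B_{s,k}$, $2\leq k\leq H+1$. Each has its own unit coordinate vector as $\xi$. Their outputs are the agent's components of
\[
z_1^s\ \text{ for }A_s,\qquad z_k^{s+k}\ \text{ for }B_{s,k}\ (k\leq H),\qquad z_H^{s+H+1}\ \text{ for }B_{s,H+1}.
\]
For $u\in\{0,1\}$, prescribe the successors
\[
A_s\mapsto uA_{s+1}+(1-u)B_{s-1,2},\qquad B_{s,k}\mapsto B_{s,k+1}\ (k\leq H),\qquad B_{s,H+1}\mapsto0 .
\]
Around each marked state take a smooth bump function with values in $[0,1]$ that equals $1$ at that state. Choose the supports small and disjoint. Let $f(x,u)$ be the sum of the prescribed successors multiplied by their bump functions. Let $\calX$ be the product of the output set and a large closed ball in $\xi$. Since $\calX$ is convex and contains $0$, the map $f$ takes values in $\calX$.

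\emph{Costs.} With positive diagonal matrices $\Lambda$ and $\Pi$, set
\[
\ell^0=q(y)+\xi^\top\Lambda\xi+\varepsilon u^2,\qquad V_f=q(y)+\tau(y)+\xi^\top\Pi\xi .
\]
The entry of $\Lambda$ is $-G-3\varepsilon$ at each $A_s$ and $\varepsilon$ at each $B_{s,k}$. Choose entries of $\Pi$ so that
\[
V_f(B_{s,H+1})=v_s,\qquad V_f(B_{s,H})=(q+\tau)(z_H^{s+H})+v_s+2\varepsilon .
\]
These entries exceed $\varepsilon$. Put $\bar c=\max_sV_f(B_{s,H})$, and choose every remaining entry of $\Pi$ larger than both $\bar c$ and the corresponding entry of $\Lambda$. Take $\kappa=0$ and $\calX_f=\{x\in\calX:V_f(x)\leq\bar c\}$. The marked states in $\calX_f$ are exactly the $B_{s,H}$ and the $B_{s,H+1}$.

\emph{Terminal condition.} The left side of \eqref{eq:terminal} equals $-\varepsilon$ at $B_{s,H}$ and is negative at $B_{s,H+1}$. Multiplying a successor by a number in $[0,1]$ does not increase $V_f$. So \eqref{eq:terminal} holds on the supports around these states if the supports are small enough. The other supports, if small enough, miss $\calX_f$. Outside all supports $f=0$, and the left side equals $\xi^\top(\Lambda-\Pi)\xi\leq0$. Thus \eqref{eq:terminal} holds on $\calX_f$, and invariance of $\calX_f$ follows.

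\emph{Closed loop.} From $A_t$, exactly two state trajectories end in $\calX_f$ after $H$ steps:
\[
\bar X=(A_t,B_{t-1,2},\ldots,B_{t-1,H+1}),\qquad
\widehat X=(A_t,A_{t+1},B_{t,2},\ldots,B_{t,H}).
\]
Indeed, a plan that begins with two inputs equal to $1$ reaches $\calX_f$ too late. Inputs at the $B$ states affect only the cost, so they vanish at a minimizer.

Suppose that every active agent is committed to its $\bar X$ at time $t$, as we arrange at $t=0$. At stage $1\leq k<H$, the two plans have outputs $z_{k+1}^{t+k}$ and $z_k^{t+k}$. At stage $H$ their outputs agree. Both plans therefore respect the budget. The $\Lambda$ and input terms of the stage costs total $2(-G-3\varepsilon)+(H-1)\varepsilon$ for $\widehat X$, and $(-G-3\varepsilon)+(H-1)\varepsilon$ for $\bar X$. By \eqref{eq:reservoir},
\[
J(\widehat X)-J(\bar X)=(-G-3\varepsilon)+h_t+v_t+2\varepsilon-v_{t-1}=-\varepsilon .
\]
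So $\widehat X$ is the unique minimizer, and its shift is the plan $\bar X$ for time $t+1$. By induction, $x(t)=A_t$ for all $t$.

The executed stage cost is $q(z_1^t)-G-2\varepsilon$. Averaging over time and summing over agents gives the value of the mixture, up to $2N\varepsilon$ and the initial perturbation. Finally, an active agent has error at least $1$ and bounded plan cost, and an inactive agent has zero plan cost. Assumption~\ref{as:output} therefore holds.
\end{proof}

\begin{theorem}\label{thm:cost}
Under Assumptions~\ref{as:basic} and~\ref{as:terminal}, for every $w\geq0$,
\begin{equation}
\lim_{w'\downarrow w}\calB(w')\ \leq\ \calJ(w)\ \leq\ \calB(w).
\label{eq:main}
\end{equation}
In particular, $\calJ(w)=\calB(w)$ for all but countably many $w$. The same statements hold if the supremum is restricted to smooth plants and exact global minimization.
\end{theorem}

\begin{proof}
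For the upper bound, fix $\nu\in[1,\infty)^N$ and use Lemma~\ref{lem:storage} with $w'=w$. Since $\ell_i^0(t)-q_i(y_i(t))\geq0$ and $\nu_i\geq1$,
\[
\sum_i\nu_i[V_i(t+1)-V_i(t)]\leq-\sum_i\ell_i^0(t)+\sum_i\bigl[q_i(z^t_{i,1})-\nu_i\Gamma_i^w(z^t)\bigr].
\]
Bound the last sum by its maximum over $\calP$, average over time, and use the lower bound on $V_i$. Taking the infimum over $\nu$ gives $\calJ(w)\leq\calB(w)$.

For the lower bound, fix $w'>w$. Let $\mathcal K\subset\R^{1+N}$ be the convex hull of the vectors $(\sum_iq_i(z_{i,1}),(\Gamma_i^{w'}(z))_i)$, $z\in\calP$. This set is compact. For a function that is affine in each of two variables ranging over convex sets, one of them compact, infimum and maximum can be exchanged \cite{Sion}. Thus
\[
\calB(w')=\max_{(b,G)\in\mathcal K}\ \inf_{\nu\in[1,\infty)^N}(b-\nu^\top G)
=\max\Bigl\{b-\sum_iG_i:\ (b,G)\in\mathcal K,\ G\leq0\Bigr\}.
\]
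A maximizer is given by a mixture with $\E\Gamma_i^{w'}\leq0$ for all $i$. If $\E S_i>0$, then $\E\Gamma_i^w<0$ by \eqref{eq:shiftw}. If $\E S_i=0$, the path of agent $i$ is almost surely constant. Then $\Gamma_i^{w'}=(q_i+\tau_i)(z_{i,1})$, which forces $z_i=0$. The mixture is therefore profitable at $w$, and its value at $w$ is at least $\calB(w')$. Lemma~\ref{lem:realize} gives $\calJ(w)\geq\calB(w')$, using smooth plants and exact minimizers.

Finally, a monotone function has at most countably many discontinuities.
\end{proof}

\subsection{Second-order residual and the stability threshold}

Call a weight $w$ \emph{coercive} if there are $\nu\in(0,\infty)^N$ and $a>0$ such that
\begin{equation}
\sum_i\nu_i\Gamma_i^w(z)\geq a\sum_i\nu_i|z_i|^2\qquad\text{for all }z\in\calP .
\label{eq:coercive}
\end{equation}
Let $w^\star$ be the infimum of the coercive weights in $[0,\infty)$. By \eqref{eq:shiftw}, every $w>w^\star$ is coercive. From now on, $C$ denotes a positive constant that may change from line to line.

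\begin{lemma}\label{lem:alternative}
Let Assumption~\ref{as:lip} hold. For each $w\geq0$ there are $a_0,C>0$ such that, on $\calP$,
\begin{align}
|\Gamma_i^w(z)-\Gamma_i^w(z')|&\leq C(|z|_{(i)}+|z'|_{(i)})\,|z-z'|_{(i)},\label{eq:E1}\\
\Gamma_i^w(z)&\geq a_0|z_i|^2-C|z|_{(i)}S_i(z)^{1/2}.\label{eq:E2}
\end{align}
Moreover $w^\star<\infty$. If $0\leq w<w^\star$, some mixture is profitable at $w$ and has an active agent.
\end{lemma}

\begin{proof}
Every term of \eqref{eq:Gamma} satisfies a quadratic Lipschitz bound, which gives \eqref{eq:E1}. The two arguments of $c_i^w$ in $\gamma_i^w(z_m,z_{m+1})$ differ only by $z_{i,m}-z_{i,m+1}$. Hence $\sum_m|\gamma_i^w|\leq C|z|_{(i)}S_i^{1/2}$. The triangle inequality gives $S_i\leq C|z_i|^2$ and
\begin{equation}
|z_i|^2\leq C\bigl(q_i(z_{i,1})+S_i(z)\bigr).
\label{eq:poincare}
\end{equation}
These three bounds prove \eqref{eq:E2}. Applying \eqref{eq:E2} at weight $0$ and completing the square gives
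\[
\Gamma_i^w\geq a_0|z_i|^2-\frac{C^2}{4w}|z|_{(i)}^2\qquad(w>0).
\]
Since $\sum_i|z|_{(i)}^2\leq(\Delta+1)|z|^2$, all large weights are coercive with $\nu_i=1$.

Now let $w<w'<w^\star$. Let $\mathcal K$ be the closed convex hull of the bounded set of vectors
\[
|z|^{-2}\bigl(\Gamma_i^{w'}(z),\,S_i(z),\,|z_i|^2\bigr)_{i\leq N},\qquad z\in\calP\setminus\{0\}.
\]
Suppose no $(G,\bar S,Z)\in\mathcal K$ has $G\leq0$. Strict separation from the nonpositive orthant then gives $\nu\geq0$ with $\min_{\mathcal K}\nu^\top G>0$. Slightly increasing every $\nu_i$ preserves this and shows that $w'$ is coercive, a contradiction.

So fix $(G,\bar S,Z)\in\mathcal K$ with $G\leq0$. It is the limit of the integrals of $(\Gamma_i^{w'},S_i,|z_i|^2)_i$ against finitely supported positive measures $\pi_n$ with $\int|z|^2d\pi_n=1$. By \eqref{eq:E2} and the Cauchy--Schwarz inequality,
\[
0\geq G_i\geq a_0Z_i-C\bar S_i^{1/2}.
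\]
Thus $Z_i=0$ outside $I=\{i:\bar S_i>0\}$. Since $\sum_iZ_i=1$, the set $I$ is nonempty.

Let $z^I\in\calP$ be obtained from $z$ by setting the paths of all agents outside $I$ to zero. By \eqref{eq:E1},
\[
\int|\Gamma_i^w(z^I)-\Gamma_i^w(z)|\,d\pi_n\leq C\Bigl(\sum_{j\notin I}\int|z_j|^2d\pi_n\Bigr)^{1/2}\longrightarrow0 .
\]
Hence $\int\Gamma_i^w(z^I)\,d\pi_n\to G_i-(w'-w)\bar S_i<0$ for $i\in I$. For large $n$, the distribution of $z^I$ under the normalized $\pi_n$ is the required mixture.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let Assumptions~\ref{as:basic}--\ref{as:lip} hold, and let the protocol use weight $w\geq0$.
\begin{enumerate}[label=(\roman*)]
\item Let $w'\geq w$ be any coercive weight, with multipliers $\nu$. Then $V=\sum_i\nu_iV_i$ is nonnegative, $V(0)\leq C\sum_iO_i(0)$, and for some $\alpha>0$,
\begin{equation}
V(t+1)-V(t)\leq-\alpha\|e(t)\|^2+C(w'-w)\sum_i\mu_i(t)^2 .
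\label{eq:new}
\end{equation}
Under Assumption~\ref{as:output}, there is also $\vartheta\in(0,1)$ such that
\begin{equation}
\|e(t)\|^2\leq C\vartheta^t\sum_iO_i(0)+C(w'-w)\sum_{r<t}\vartheta^{t-1-r}\sum_i\mu_i(r)^2 .
\label{eq:iss}
\end{equation}
\item If $w$ is coercive, in particular if $w>w^\star$, then $\sum_t\|e(t)\|^2\leq C\sum_iO_i(0)$ and $e(t)\to0$. The convergence is exponential under Assumption~\ref{as:output}.
\item If $w<w^\star$, some closed loop with the same design data satisfies Assumptions~\ref{as:basic}--\ref{as:output}, uses exact global minimizers, and does not converge to the target.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a'=\min\{1,a/(1+\max_i\|Q_i\|)\}$. For $z\in\calP$ and numbers $l_i\geq q_i(z_{i,1})$, coercivity gives
\begin{equation}
\sum_i\nu_i\bigl[l_i-q_i(z_{i,1})+\Gamma_i^{w'}(z)\bigr]\geq a'\sum_i\nu_i\bigl(l_i+|z_i|^2\bigr).
\label{eq:key}
\end{equation}
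Apply this to each stage of \eqref{eq:storage}, taking for $l_i$ the own stage cost of the committed plan. This yields
\begin{equation}
V(t)\geq a'\alpha_0\sum_i\nu_i\|e_i(t)\|^2 .
\label{eq:Vlower}
\end{equation}
Since $\tau_i\leq Cq_i$, Lemma~\ref{lem:storage} gives $V(0)\leq C\sum_i\nu_iO_i(0)$.

Define $D(t)=a'\sum_i\nu_i(\ell_i^0(t)+|z_i^t|^2)$ and $d(t)=(w'-w)\sum_i\nu_is_i(t)$. By \eqref{eq:dissipation} and \eqref{eq:key},
\begin{equation}
V(t+1)\leq V(t)-D(t)+d(t).
\label{eq:VD}
\end{equation}
As $s_i(t)\leq(H-1)(1+\ell_R^{-2})\mu_i(t)^2$, this proves \eqref{eq:new}.

Let Assumption~\ref{as:output} hold. By \eqref{eq:shiftcost} and \eqref{eq:index},
\[
O_i(t+1)\leq L_O\Bigl(\|e_i(t)\|^2+\sum_{k=1}^H|z_i^{t+k}|^2\Bigr).
\]
By \eqref{eq:E1} with $z'=0$, we have $\Gamma_i^{w'}(z^{s|t+1})\leq C|z^s|_{(i)}^2$ for $t<s\leq t+H$. Hence $V(t+1)\leq C_1\sum_{r=t}^{t+H}D(r)$ for some $C_1>0$. Put $\bar d(t)=\sum_{r=t}^{t+H}d(r)$. Two uses of \eqref{eq:VD} give
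\begin{align*}
V(t+H+1)&\leq V(t+1)+\bar d(t)\\
&\leq C_1\bigl[V(t)-V(t+H+1)+\bar d(t)\bigr]+\bar d(t).
\end{align*}
Thus $V(t+H+1)\leq\vartheta^{H+1}V(t)+\bar d(t)$, where $\vartheta^{H+1}=C_1/(1+C_1)$. Iterate this, and use \eqref{eq:VD} for the first $t\bmod(H+1)$ steps. The result is
\[
V(t)\leq C\vartheta^tV(0)+C\sum_{r<t}\vartheta^{t-1-r}d(r).
\]
With \eqref{eq:Vlower}, this proves \eqref{eq:iss}.

Part (ii) follows by taking $w'=w$ and summing \eqref{eq:new}. Part (iii) follows from Lemmas~\ref{lem:alternative} and~\ref{lem:realize}.
\end{proof}

Under Assumption~\ref{as:output}, \eqref{eq:iss} bounds the ultimate error by a constant times $\limsup_t\max_i\rho_i(t)$, for every $w\geq0$. This replaces the square-root bound in $\chi$ that follows from \eqref{eq:old}.

Two features of the proof are used below. First, it needs \eqref{eq:coercive} only on the paths $z^{s|t}$ that the closed loop produces. Second, the constants in its $\nu$-weighted estimates depend on the network only through $\Delta$, $a$, and the ratios $\nu_i/\nu_j$ of neighbors.

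\begin{corollary}\label{cor:local}
Let Assumptions~\ref{as:basic}--\ref{as:output} hold, and let $w$ be coercive. There are $C>0$ and $\vartheta,\eta\in(0,1)$ such that
\[
\|e_i(t)\|^2\leq C\vartheta^t\sum_j\eta^{\dist(i,j)}O_j(0)\qquad\text{for all }i,t,
\]
where $\dist$ is the graph distance. The constants depend on $H$, $w$, $\Delta$, $a$, $\max_j\nu_j/\min_j\nu_j$, and uniform bounds on the per-agent data, but not otherwise on $N$.
\end{corollary}

\begin{proof}
Fix $i$ and let $I_r=\{j:\dist(i,j)\leq r\}$. The value $\Gamma_j^w(z^{I_r})$ is zero for $j\notin I_r$ and equals $\Gamma_j^w(z)$ if $\dist(i,j)<r$. Apply \eqref{eq:coercive} to $z^{I_r}$ and use \eqref{eq:E1} at distance $r$:
\[
\sum_{j\in I_r}\nu_j\Gamma_j^w(z)\geq a\sum_{j\in I_r}\nu_j|z_j|^2-C\sum_{\dist(i,j)=r}\nu_j|z|_{(j)}^2 .
\]
Multiply by $(1-\eta)\eta^r$, with $\eta\in[\frac12,1)$, and sum over $r\geq0$. For $\tilde\nu_j=\eta^{\dist(i,j)}\nu_j$, this gives
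\[
\sum_j\tilde\nu_j\Gamma_j^w(z)\geq\bigl(a-C(1-\eta)\bigr)\sum_j\tilde\nu_j|z_j|^2 .
\]
Choose $\eta$ with $C(1-\eta)\leq a/2$. The neighbor ratios of $\tilde\nu$ are at most twice those of $\nu$. The proof of Theorem~\ref{thm:threshold} with $\tilde\nu$ and $w'=w$ now gives the claim.
\end{proof}

\subsection{Explicit thresholds for formation costs}

First consider position outputs with
\begin{equation}
c_i^w(y_i,\bar y)=\sum_{j\in\calN_i^+}\|y_i-\bar y_j\|_{M_{ij}}^2,\qquad M_{ij}\succeq0 .
\label{eq:quadcost}
\end{equation}
The block $M_{ii}$ is the total own-shift weight. Let $M=(M_{ij})$ and $D_i=\sum_jM_{ij}$. Expanding the squares gives
\[
\gamma_i^w(y',y)=\|y_i'\|_{D_i}^2-\|y_i\|_{D_i}^2+2(y_i-y_i')^\top(My)_i .
\]
For a path with $z_1=z_H=0$, it follows that
\begin{equation}
\Gamma_i^w(z)=2\sum_{m=1}^{H-1}(z_{i,m+1}-z_{i,m})^\top(Mz_{m+1})_i .
\label{eq:cycle}
\end{equation}
If in addition $Mz_m=\lambda z_m$ for all $m$, summation by parts gives
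\begin{equation}
\Gamma_i^w(z)=\lambda S_i(z).
\label{eq:eigen}
\end{equation}

Next let $A^p=(a_{ij}^p)$ and $A^R=(a_{ij}^R)$ be symmetric matrices of nonnegative edge weights with zero diagonal. With $\tilde p_i=p_i-p_{i,d}$ and $E_i=R_iR_{i,d}^\top$, put
\[
\phi_{ij}(y_i,y_j)=a_{ij}^p\|\tilde p_i-\tilde p_j\|^2+a_{ij}^Rd_R(E_i,E_j)^2,
\qquad\Phi(y)=\sum_{\{i,j\}}\phi_{ij}(y_i,y_j).
\]
The symmetric formation cost is
\begin{equation}
c_i^w=\sum_{j\in\calN_i}\phi_{ij}(y_i,\bar y_j)+w_p\|p_i-\bar p_i\|^2+w_Rd_R(R_i,\bar R_i)^2,
\label{eq:formation}
\end{equation}
where $w_p,w_R\geq0$ are total own-shift weights. By bi-invariance of $d_R$, this is the coupling cost of \cite{Zhang} with symmetric scalar weights. Define
\[
K(\theta)=\frac{\theta/2}{\sin(\theta/2)},\qquad0<\theta<\pi .
\]

\begin{theorem}\label{thm:symmetric}
Consider the cost \eqref{eq:formation} under Assumptions~\ref{as:basic} and~\ref{as:terminal}, and let $0<\theta<\pi$.
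\begin{enumerate}[label=(\roman*)]
\item Suppose $\sum_i\tau_i(y_i)\geq\Phi(y)$ on $\calY$. Suppose also that either all attitude outputs have norm at most $\theta/2$, or $\beta\geq2$ and each edge with $a_{ij}^R>0$ carries $g_{ij}=d_R(E_i,E_j)-\theta$ in both directions, with $L_{ij}=1/\ell_R$. If
\begin{equation}
w_p>-\lambda_{\min}(A^p),\qquad w_R>K(\theta)\lambda_{\max}(A^R),
\label{eq:weights}
\end{equation}
then the conclusions of Theorem~\ref{thm:threshold}(ii) hold for every $H\geq2$.
\item If position outputs are present, $H\geq3$, and $w_p<-\lambda_{\min}(A^p)$, then the conclusion of Theorem~\ref{thm:threshold}(iii) holds for all $Q_i$ and $T_i$.
\item Consider two agents with equal budgets and attitude outputs only, each ranging over the ball of radius $\theta/2$. If $w_R<K(\theta)a_{12}^R$, then the conclusion of Theorem~\ref{thm:threshold}(iii) holds for all sufficiently large $H$.
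\end{enumerate}
\end{theorem}

\begin{proof}
For a revision from $y$ to $y'$, put $\delta_i^p=p_i'-p_i$ and $\delta_i^R=d_R(R_i',R_i)$. Define
\begin{align*}
\square_{ij}&=\phi_{ij}(y_i',y_j')-\phi_{ij}(y_i',y_j)-\phi_{ij}(y_i,y_j')+\phi_{ij}(y_i,y_j),\\
\Theta(y',y)&=w_p\|\delta^p\|^2+w_R\|\delta^R\|^2-\sum_{\{i,j\}}\square_{ij}.
\end{align*}
By symmetry of the weights, $\sum_i\gamma_i^w(y',y)=\Phi(y')-\Phi(y)+\Theta(y',y)$. Therefore
\begin{equation}
\begin{aligned}
\sum_i\Gamma_i^w(z)={}&\sum_iq_i(z_{i,1})+\Phi(z_1)+\Bigl[\sum_i\tau_i(z_{i,H})-\Phi(z_H)\Bigr]\\
&+\sum_{m=1}^{H-1}\Theta(z_m,z_{m+1}).
\end{aligned}
\label{eq:potential}
\end{equation}
The position part of $\square_{ij}$ is $-2a_{ij}^p\langle\delta_i^p,\delta_j^p\rangle$.

For the attitude part, lift curves $E_i(s)$ and $E_j(t)$ at distance $\psi<\pi$ to unit quaternions $\mathsf a(s)$ and $\mathsf b(t)$ with $\langle\mathsf a,\mathsf b\rangle=\cos\varphi$, where $\varphi=\psi/2$. The lift halves speeds, and $d_R^2=4F(\langle\mathsf a,\mathsf b\rangle)$ with $F=\arccos^2$. Split $\dot{\mathsf a}$ and $\dot{\mathsf b}$ into signed components $\mathsf a_\parallel,\mathsf b_\parallel$ along the oriented great circle from $\mathsf a$ to $\mathsf b$ and normal components $\mathsf a_\perp,\mathsf b_\perp$. Then
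\begin{gather*}
\langle\dot{\mathsf a},\mathsf b\rangle=\mathsf a_\parallel\sin\varphi,\qquad
\langle\mathsf a,\dot{\mathsf b}\rangle=-\mathsf b_\parallel\sin\varphi,\\
\langle\dot{\mathsf a},\dot{\mathsf b}\rangle=\mathsf a_\parallel\mathsf b_\parallel\cos\varphi+\langle\mathsf a_\perp,\mathsf b_\perp\rangle .
\end{gather*}
Since $F'=-2\varphi/\sin\varphi$ and $F''=2(\sin\varphi-\varphi\cos\varphi)/\sin^3\varphi$,
\begin{equation}
\partial_s\partial_t\,d_R^2=-8\,\mathsf a_\parallel\mathsf b_\parallel-8K(\psi)\langle\mathsf a_\perp,\mathsf b_\perp\rangle .
\label{eq:mixed}
\end{equation}
The function $K$ is increasing and at least $1$. For $\psi\leq\theta$, the modulus of \eqref{eq:mixed} is thus at most $2K(\theta)$ times the product of the speeds in $\SO$. By continuity, this bound also holds at $\psi=0$.

(i) Join $E_i$ to $E_i'$ and $E_j$ to $E_j'$ by minimizing geodesics. We claim that every point of one is within $\theta$ of every point of the other. In the first case, this holds because the ball of radius $\theta/2<\pi/2$ is geodesically convex. In the second case, it holds for every revision made in closed loop, because the cap bounds both $\delta_i^R$ and $\delta_j^R$ by $(\theta-d_R(E_i,E_j))/2$.

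Integrating \eqref{eq:mixed} over the two geodesics bounds the attitude part of $\square_{ij}$ by $2K(\theta)a_{ij}^R\delta_i^R\delta_j^R$. Hence
\begin{equation}
\Theta\geq\bigl(w_p+\lambda_{\min}(A^p)\bigr)\|\delta^p\|^2+\bigl(w_R-K(\theta)\lambda_{\max}(A^R)\bigr)\|\delta^R\|^2 .
\label{eq:Theta}
\end{equation}
This is trivially true for steps with $y'=y$. Now \eqref{eq:potential}, \eqref{eq:weights}, and \eqref{eq:poincare} give \eqref{eq:coercive} with $\nu_i=1$ on all paths that the closed loop produces. The proof of Theorem~\ref{thm:threshold} therefore applies.

(ii) Keep all attitudes at rest. Let $z_2$ be a small eigenvector of $M=(w_pI+A^p)\otimes I$ with eigenvalue $w_p+\lambda_{\min}(A^p)<0$, and let every other $z_m$ vanish. By \eqref{eq:eigen}, this single path is a profitable mixture with an active agent. Apply Lemma~\ref{lem:realize}.

(iii) Choose an interior pair $y$ at distance $\psi<\theta$ with $w_R<K(\psi)a_{12}^R$. Obtain $y'$ by moving the two attitudes a small distance $\varepsilon$ in opposite normal directions. By \eqref{eq:mixed},
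\[
\Theta(y',y)=\Theta(y,y')=2\bigl(w_R-K(\psi)a_{12}^R\bigr)\varepsilon^2+O(\varepsilon^3)<0 .
\]
Form a path that goes from $0$ to $y$ in a fixed number of admissible steps, alternates $n$ times between $y$ and $y'$, and returns to $0$. By \eqref{eq:potential}, $\Gamma_1^w+\Gamma_2^w<0$ for large $n$. Constant steps pad the path to any larger horizon. Mix it equally with the path obtained by exchanging the two agents. Both agents are then active, and Lemma~\ref{lem:realize} applies.
\end{proof}

The closed loop in part (ii) has a simple reading. Each active agent must make one excursion before it can settle. It postpones the excursion by one sample, because its neighbors have announced opposing excursions for the same instant. They all do so at every sample, and the state never moves.

\begin{corollary}\label{cor:circulant}
Consider \eqref{eq:formation} with position outputs in $\R^3$ only and a symmetric circulant matrix $A^p$. Let $H\geq3$ and $\bar\rho_i=\rho$. Suppose each $\calY_i$ contains the ball of radius $H\rho$, and $\sum_i\tau_i\geq\Phi$. Then, for every $w_p\geq0$,
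\begin{equation}
\calJ=N(H-1)\rho^2\,\bigl[-\lambda_{\min}(A^p)-w_p\bigr]_+ .
\label{eq:circulant}
\end{equation}
\end{corollary}

\begin{proof}
For the upper bound, take $\nu_i=1$ in \eqref{eq:B} and use \eqref{eq:potential} and \eqref{eq:Theta}. For the lower bound, assume $\lambda=w_p+\lambda_{\min}(A^p)<0$. The eigenvalue $\lambda_{\min}(A^p)$ has a Fourier eigenvector $v\in\mathbb C^N$ with $|v_i|=1$. Choose $\zeta_1,\ldots,\zeta_H\in\mathbb C$ with $\zeta_1=\zeta_H=0$ and $|\zeta_{m+1}-\zeta_m|=\rho$. A regular polygon does this, or a doubled segment if $H=3$. Identify $\mathbb C$ with a plane in $\R^3$ and put $z_{i,m}=v_i\zeta_m$. By \eqref{eq:eigen}, $\Gamma_i^w(z)=\lambda(H-1)\rho^2<0$ for every $i$. Apply Lemma~\ref{lem:realize}.
\end{proof}

Without symmetry, the horizon matters. The sector condition below is the strict form of Asplund's criterion for cyclic monotonicity of a matrix \cite{Asplund}. We include its short Fourier proof.

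\begin{proposition}\label{prop:sector}
Consider \eqref{eq:quadcost} with $H\geq3$. Suppose some $P=\mathrm{diag}(\nu_iI)\succ0$ satisfies
\begin{equation}
\mathrm{Re}\,v^*PMv>\cot\Bigl(\frac{\pi}{H-1}\Bigr)\,|\mathrm{Im}\,v^*PMv|\qquad\text{for all complex }v\neq0 .
\label{eq:sector}
\end{equation}
Then $w$ is coercive whenever all $Q_i,T_i\succeq cI$, with $c$ sufficiently large. If no such $P$ exists, then $w$ is not coercive for any $Q_i,T_i$. For the directed ring $c_i=b\|y_i-\bar y_{i-1}\|^2$, with $b>0$ and $N\geq3$,
\begin{equation}
\inf_{Q_i,T_i}w^\star=b\max_{0\leq l<N}\Bigl\{\cot\Bigl(\frac{\pi}{H-1}\Bigr)\Bigl|\sin\frac{2\pi l}{N}\Bigr|-\cos\frac{2\pi l}{N}\Bigr\}.
\label{eq:ring}
\end{equation}
\end{proposition}

\begin{proof}
The function $\sum_i\nu_i\Gamma_i^w$ is a quadratic form, and $\calP$ is a neighborhood of $0$. Thus \eqref{eq:coercive} means that this form is positive definite. The weights $Q_i$ and $T_i$ act only on $z_1$ and $z_H$. By Finsler's lemma, a form that is positive definite on the kernel of a positive semidefinite form becomes positive definite when a large multiple of the latter is added. It therefore suffices to show that positive definiteness on $\{z_1=z_H=0\}$ is equivalent to \eqref{eq:sector}.

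On this subspace, \eqref{eq:cycle} is a sum around a cycle of length $n=H-1$. That sum is unchanged when all $z_m$ are translated together. Let $\hat z_l$ be the unitary discrete Fourier coefficients of the cycle, and put $\xi_l=\hat z_l^*PM\hat z_l$. The form equals
\[
2\sum_{l=1}^{n-1}\Bigl(1-\cos\frac{2\pi l}{n}\Bigr)\Bigl[\mathrm{Re}\,\xi_l+\cot\frac{\pi l}{n}\,\mathrm{Im}\,\xi_l\Bigr].
\]
Since $|\cot(\pi l/n)|\leq\cot(\pi/n)$, condition \eqref{eq:sector} makes this positive on every nonconstant cycle. For the converse with $n\geq3$, use only the conjugate modes $1$ and $n-1$, with $\hat z_1=v$ or $\hat z_1=\bar v$. For $n=2$, both conditions say that the symmetric part of $PM$ is positive definite.

For the ring, the set of $\nu$ satisfying \eqref{eq:sector} is convex and invariant under rotation of the agents. By averaging, we may take $P=I$. The matrix $M$ is normal, with eigenvalues $w+b\exp(2\pi\mathrm il/N)$, so its numerical range is their convex hull. Hence \eqref{eq:sector} holds exactly when $w$ exceeds the right side of \eqref{eq:ring}.
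\end{proof}

The right side of \eqref{eq:ring} grows linearly in $H$. On a directed ring, every fixed own-shift weight therefore admits a non-convergent closed loop once the horizon is long enough, whatever the tracking and terminal weights.

\section{Spacecraft Formation Study}\label{sec:space}

\subsection{Model and output bound}

We apply the results analytically to the model in \cite[Section~5]{Zhang}. With sample time $h=0.14$, its kinematics are $p^+=p+hv^+$ and $R^+=R\,\mathrm{Exp}(h\Omega^+)$, and its constraints include $\|\Omega\|\leq1.3$. Since $h\|\Omega\|<\pi$, every feasible plan satisfies, for $1\leq k\leq H$,
\[
h\|v(k)\|=\|\tilde p(k)-\tilde p(k-1)\|,\qquad h\|\Omega(k)\|=d_R(R(k-1),R(k)).
\]
Both quantities are at most $\|y(k-1)\|+\|y(k)\|$.

The two velocity updates can be solved for the commanded acceleration and torque. This expresses $u(k)-u_d$ as a Lipschitz function of $(e(k),e(k+1))$ that vanishes at the origin. The own costs are quadratic. Hence Assumption~\ref{as:output} holds for all feasible plans, with $L_O$ independent of $N$ and $H$.

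\subsection{Weights for the two reported graphs}

The reported position and attitude weights are $(3,6)$ for tracking, $(6.5,0.2)$ on each edge, and $(0.8,0.15)$ for the own shift. The relative-attitude limit is $\theta=0.4$, and $K(0.4)<1.007$. We use these values for both reported graphs and take the local terminal condition as given.

With the reported weights, \eqref{eq:iss} already bounds the ultimate error linearly in the budgets. To remove it, we use Theorem~\ref{thm:symmetric}. Both graphs have degree two, so $\sum_i\tau_i\geq\Phi$ holds if $T_i\succeq\mathrm{diag}(26I,0.8I)$. Multiplying a terminal cost that satisfies \eqref{eq:terminal} with $T_i=0$ by $10$ gives $T_i=9Q_i$, which suffices. The terminal set and controller need not change. The own-shift weights in Table~\ref{tab:weights} then give exponential convergence for every budget sequence and every accepted solver output.

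\begin{table}[ht]
\centering
\caption{Sufficient own-shift weights. The last column evaluates \eqref{eq:circulant} for the position-only class at the reported $w_p=0.8$.}
\label{tab:weights}
\begin{tabular}{lcccc}
\toprule
Graph & $H$ & $w_p$ & $w_R$ & $\calJ$\\
\midrule
Complete, $N=3$ & 8 & $>6.5$ & $\geq0.403$ & $119.7\rho^2$\\
Undirected ring, $N=6$ & 6 & $>13$ & $\geq0.403$ & $366\rho^2$\\
\bottomrule
\end{tabular}
\end{table}

The reported $w_p$ lies below both thresholds. This does not imply that the spacecraft fail to converge. It shows that a convergence proof for those weights must use more information about the plant.

\section{Discussion}

\subsection{Relation to earlier stability analyses}

The protocol and its feasibility argument belong to \cite{Zhang}. The strategy of bounding MPC performance over a class of plants and then building an extremal plant follows Gr\"une's centralized analysis \cite{Grune}. The identity behind \eqref{eq:potential} is the usual one for potential games \cite{Monderer}, and using a proximal term to absorb simultaneous-update errors is standard in parallel optimization \cite{Deng}. The new elements are the path formula \eqref{eq:B}, its realization by closed loops, and the sharp thresholds that follow.

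Recent work on receding-horizon games studies linear plants under equilibrium strategies \cite{Salizzoni,Patra} or modifies those strategies by a stability filter \cite{Tatarenko}. Here no equilibrium is computed, and each agent makes one possibly inexact improvement per sample.

\subsection{Communication and computation}

Revision paths, multipliers, and storage functions appear only in the analysis, so online communication and computation are unchanged. For the quadratic cost \eqref{eq:quadcost}, coercivity is a linear matrix inequality in $N$ scalars. For general costs, the inner maximum in \eqref{eq:B} may be nonconvex, and we claim no efficient algorithm for it.

\subsection{Scope and extensions}

Packet loss, delay, and execution error are not treated. The case $w=w^\star$ is not decided in general, and \eqref{eq:main} leaves a gap at the discontinuities of $\calB$. The extremal plants have on--off inputs, and their dimension depends on $H$ and on the desired accuracy. Smaller plant classes may therefore have smaller thresholds. The factor $K(\theta)$ is shown to be optimal for one edge and long horizons, but the attitude condition in \eqref{eq:weights} need not be necessary on every graph.

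\section{Conclusion}

For synchronous nominal prediction-budget DMPC, the worst-case average cost is given by a min--max problem over revision paths, except possibly at countably many own-shift weights. For quadratically Lipschitz costs, the residual in the value decrease is second order in the budgeted displacement. It disappears above a finite threshold weight, while below that threshold some plant fails to converge even with exact solvers. For symmetric formation costs, the resulting design rule involves two adjacency eigenvalues, one curvature factor, and a sufficiently large terminal cost.

\begin{thebibliography}{99}

\bibitem{DunbarMurray} W.B. Dunbar, R.M. Murray, Distributed receding horizon control for multi-vehicle formation stabilization, Automatica 42 (2006) 549--558.

\bibitem{Keviczky} T. Keviczky, F. Borrelli, G.J. Balas, Decentralized receding horizon control for large scale dynamically decoupled systems, Automatica 42 (2006) 2105--2115.

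\bibitem{Scokaert} P.O.M. Scokaert, D.Q. Mayne, J.B. Rawlings, Suboptimal model predictive control (feasibility implies stability), IEEE Trans. Automat. Control 44 (1999) 648--654.

\bibitem{Zhang} S. Zhang, T. Liu, L. Xu, T. Yang, Certificate-carrying distributed model predictive control on product manifolds with $\SO$, arXiv:2609.30655 (2026).

\bibitem{WangDing} P. Wang, B. Ding, Distributed RHC for tracking and formation of nonholonomic multi-vehicle systems, IEEE Trans. Automat. Control 59 (2014) 1439--1453.

\bibitem{LiuOzguner} P. Liu, \"U. \"Ozg\"uner, Distributed model predictive control of spatially interconnected systems using switched cost functions, arXiv:1606.02224 (2016).

\bibitem{DunbarCaveney} W.B. Dunbar, D.S. Caveney, Distributed receding horizon control of vehicle platoons: Stability and string stability, IEEE Trans. Automat. Control 57 (2012) 620--633.

\bibitem{Zheng} Y. Zheng, S.E. Li, K. Li, F. Borrelli, J.K. Hedrick, Distributed model predictive control for heterogeneous vehicle platoons under unidirectional topologies, IEEE Trans. Control Syst. Technol. 25 (2017) 899--910.

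\bibitem{Noroozi} N. Noroozi, M. Sharifi, Distributed model predictive control via finite-step control Lyapunov functions, arXiv:2608.22382 (2026).

\bibitem{Pierer} M. Pierer von Esch, A. V\"olz, K. Graichen, Asynchronous sensitivity-based distributed NMPC, arXiv:2607.03412 (2026).

\bibitem{Wiltz} A. Wiltz, F. Chen, D.V. Dimarogonas, Parallelized robust distributed model predictive control in the presence of coupled state constraints, arXiv:2112.05965 (2021).

\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171--176.

\bibitem{Asplund} E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in: Nonlinear Functional Analysis, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1970, pp. 1--9.

\bibitem{Grune} L. Gr\"une, Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems, SIAM J. Control Optim. 48 (2009) 1206--1228.

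\bibitem{Monderer} D. Monderer, L.S. Shapley, Potential games, Games Econom. Behav. 14 (1996) 124--143.

\bibitem{Deng} W. Deng, M.-J. Lai, Z. Peng, W. Yin, Parallel multi-block ADMM with $o(1/k)$ convergence, J. Sci. Comput. 71 (2017) 712--736.

\bibitem{Salizzoni} G. Salizzoni, S. Hall, B. Nortmann, M. Kamgarpour, Stability and equilibrium selection in receding horizon linear-quadratic games, arXiv:2612.03437 (2026).

\bibitem{Patra} D. Patra, T. Jain, A.R. Hota, Robust receding horizon games with additive uncertainty, arXiv:2607.04213 (2026).

\bibitem{Tatarenko} T. Tatarenko, A. Bemporad, Stability filters for receding-horizon games, arXiv:2611.02953 (2026).

\end{thebibliography}

\end{document}
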